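# LiftPrivate: Private Layer-by-Layer Training of Quadratic Networks with K + T Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $N$ honest-but-curious workers hold coded data and train a neural network for a remote learner, one layer at a time, with square activations and squared loss. No $T$ workers may learn anything about the data or the model. The DeepPrivate protocol does this with a $K$-fold saving in computation, and with per-iteration communication that does not grow with the dataset, provided that $N\ge 9(K+T-1)+1$. We present LiftPrivate, which keeps both properties for every $N\ge K+T$ and is perfectly private. This threshold is optimal for computing the gradient over a finite field when each worker starts with one linear combination of $K$ data blocks and random pads. There are two costs: the data-independent initializer must supply products of masks, and the factor $N$ in the communication bound of DeepPrivate becomes $d^2$, where $d$ is the input dimension. For a fixed architecture, the work per worker for $R$ iterations on $m$ samples falls from $O(Rm/K)$ to $O(m/K+R)$. With more preprocessing, online communication needs neither the factor $N$ nor the factor $d^2$ once $N\ge K+6T$. For a bounded number of labels $K+4T$ workers suffice for this, and $K+2T$ suffice if the hidden width is also $\Omega(d)$. Throughout, the field must be large enough to avoid overflow, and the cost of rounding is counted separately.**

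## I. Introduction

When training is outsourced to many servers, one would like to use their number in two ways: to divide the work, and to tolerate a large coalition of curious servers. We study how far both goals can be met in the model of Relan, Jiang, Li, Raynor and Kannan [1]. Data owners place coded data on $N$ workers, who train a deep neural network (DNN) and deliver it to a learner. Any $T$ workers must remain ignorant of the data and the weights, and the learner must obtain only the trained weights.

The DeepPrivate protocol of [1] trains one layer at a time with square activations. Each worker evaluates the gradient on a coded block whose size is $1/K$ of the dataset. During an iteration the workers exchange only objects of the size of the model. Since the gradient has degree nine, the main theorem of [1] requires
$$N\ge 9(K+T-1)+1 .$$
Thus fewer than one ninth of the workers may collude. General secure multiparty computation (MPC) tolerates many more, but its efficient protocols communicate for every sample in every iteration.

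We propose LiftPrivate, which avoids both limitations. A square activation is linear in the lifted sample $x\otimes x$, so the gradient depends on the data only through two moment matrices. The workers can form these once and then train with masked multiplications, which need no honest majority. Forming the moments is sometimes more expensive than the training itself. We show that in those cases the communication of a direct evaluation can be charged either to a one-time term or to a term independent of the number of samples. This gives one bound for all parameter values.

Consider a layer with $d$ inputs, $h$ hidden nodes and $\ell$ labels. We call it *wide* if $\ell=O(1)$ and $d=O(h)$. The inner layers of an equal-width network with a fixed number of classes are wide. Our contributions are as follows.

- **Threshold.** Every layer can be trained with $N\ge K+T$ workers within the computation bound of [1]. The factor $N$ in its communication bound is replaced by $d^2$, and by at most $d$ for wide layers (Theorem 1).
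- **Optimality.** With linearly coded blocks as input, fewer than $K+T$ workers cannot determine the gradient for all datasets over the field (Theorem 3).
- **No communication overhead.** Without either factor, $K+8T$ workers suffice in general, $K+6T$ for $\ell=O(1)$, and $K+4T$ for wide layers. If the preprocessing may contain fresh keys for each sample and iteration, these become $K+6T$, $K+4T$ and $K+2T$ (Theorem 2).
- **Privacy.** Privacy is perfect on both sides, including the rounding step (Theorems 4 and 5).

As in [1], we assume a trusted initializer and a field large enough to avoid overflow, and we keep rounding out of the cost comparison. Our initializer sees no data, but it does more than that of [1], because it multiplies masks. Constant factors in $K$ are absorbed by the cost bounds, so the essential gain is in the coefficient of $T$. For example, with $N=100$, DeepPrivate allows at most $T=11$, and then only $K=1$. Theorem 1 allows $T=K=50$.

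### Related works

DeepPrivate extends COPML [2], which applies Lagrange coded computing [3], or packed secret sharing [4], to logistic regression. Harmonic coding [5] lowers the number of workers for gradient-type sums when $T=1$. PICO [6] removes a factor $N$ from the communication of COPML at the same adversary tolerance. In these schemes the threshold grows with the degree of the gradient.

A second line of work reduces the degree interactively. It includes the honest-majority training protocols [7]–[9]. With preprocessing, the protocols of Goyal, Polychroniadou and Song [10] and SuperPack [12] combine packing with any constant fraction of colluders. These are the closest results in threshold, and our direct program in Section IV-D is essentially a matrix form of them. Their communication in each iteration grows with the number of samples processed. We know of no earlier protocol for this task that tolerates a constant fraction of colluders above $1/9$ while keeping both the computation bound of [1] and per-iteration communication independent of the dataset size.

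Our tools are known. Masked multiplication is due to Beaver [13], opening through a relay to Damgård and Nielsen [14], and the packed masked representation follows TurboPack [11]. SecureML [16] reuses a data mask across iterations. Expanding a polynomial in products of masks is used, for example, in ABY2.0 [21], and Couteau [15] obtains sublinear communication from correlated randomness at a polynomial cost in computation. Yu and Avestimehr [5] note that evaluating the function on the random key saves a worker. Gram matrices are standard in private regression [17], and the linearization of quadratic networks is standard in learning theory [18]. Our converse adapts the bound for ramp schemes [20]. What we add is the set of gradient programs built from these tools, and the proof that they lower the threshold within the stated costs for all parameter values.

## II. Secure Distributed DNN Training

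### A. System and Threat Models

The joint dataset has features $X\in\mathbb F^{d\times m}$ and labels $Y\in\mathbb F^{\ell\times m}$, where $\mathbb F=\mathbb F_p$ and $p>N+K$. Here $K,T\ge1$. The dataset is split into $K$ blocks of $b=\lceil m/K\rceil$ samples, with zero samples added if necessary.

Each worker starts with its share of a private Lagrange encoding of these blocks (Section III-A). To produce it, each data owner encodes its own samples with zeros in the other positions, and the workers add what they receive. This upload is no larger than the upload of Shamir shares in [1], and is not counted there or here.

A Trusted Initializer (TI) sends correlated randomness to the workers before training and never receives a message. Channels are private. The workers and the Learner are honest-but-curious. Up to $T$ workers may collude, while the Learner and the TI collude with nobody.

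### B. Privacy Requirements

1) Given the trained weights, the Learner's view is independent of the data.
2) The joint view of any $T$ workers is independent of the data and of all weights, final or intermediate.

### C. DNN Architecture

Layer-by-layer training reduces the task to a network with one hidden layer, with weights $W\in\mathbb F^{h\times d}$ and $V\in\mathbb F^{\ell\times h}$. Writing $\circ$ for the entrywise product, put
$$
\begin{gathered}
Z=WX,\qquad A=Z\circ Z,\qquad E=VA-Y,\\
G_V=EA^\top,\qquad G_W=2\big((V^\top E)\circ Z\big)X^\top .
\end{gathered}\tag{1}
$$
Over the reals, $G_V$ and $G_W$ are $m$ times the gradients of the loss $C=\|E\|^2/(2m)$. Zero samples contribute nothing to them. Training consists of $R\ge1$ full gradient steps with a rational learning rate $\eta$. Weights have $f_w$ fractional bits. Appendix D gives the fixed-point conventions and the no-overflow assumption.

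We write
$$P=h(d+\ell),\qquad \Lambda=b(d+\ell)+RP .$$
Thus $P$ is the size of the model, and $\Lambda$ is the size of one data block plus one model per iteration.

## III. Building Blocks and Notation

### A. Lagrange Encoding

Fix distinct points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F$. Given $n\le K$ values, their *plain encoding* is the polynomial of degree at most $n-1$ that takes them at $\beta_1,\dots,\beta_n$. A *private encoding* is a uniformly random polynomial of degree at most $n+T-1$ with the same property. The share of worker $j$ is the value at $\alpha_j$.

By interpolation, any $T$ shares of a private encoding are uniform, whatever the encoded values. Together with those values they determine the polynomial.

### B. Stored Values and Keys

The TI samples the initial weights and the rounding coins, together denoted $\xi$. It also samples one pad for each *opening* (Section IV-A). At any point of the protocol, a *key* is a field element determined by $\xi$ and the pads of earlier openings. The sequence of operations depends only on public parameters, so the TI can compute all keys in advance.

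The samples are arranged in batches of $k$, where $k$ is fixed in Section IV. A secret $s$ is *stored* if its *masked value* $\tilde s=s+\rho_s$ is available to the workers and its *mask* $\rho_s$ is a key. Availability has two forms.

- For a *global* value, such as a weight, every worker knows $\tilde s$.
- For a *sample* value, such as a feature, each worker has its share of the plain encoding of the $k$ masked values in each batch.

The TI gives the workers a private encoding of each key that they use. Sample keys are encoded by batch, and a global key is repeated in all $k$ positions.

Linear combinations of stored values of the same kind are stored without interaction. A value known to all workers is stored with mask $0$. A key $\kappa$ is stored with masked value $0$ and mask $-\kappa$. The initial weights are stored in this last way.

### C. Gates

A *gate* is a polynomial map $F$ in masked values and keys. Its *degree* is its total degree, and its *order* is its degree in the keys alone. A *global gate* has only global inputs. A *sample gate* is applied to each sample, and may also have global inputs. A *sum gate* is applied to each sample and its outputs are added.

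A gate *computes* $s$ if its output is $s-\kappa_0$ for some key $\kappa_0$, called the offset. The offset is not distributed. Let $\psi$ be a polynomial map of degree $D=O(1)$ in stored values $s=\tilde s-\rho$. We use two ways to compute it.

1) **Top removal.** Let $\psi_D$ be the homogeneous part of degree $D$. The gate
$$\psi(\tilde s-\rho)-\psi_D(-\rho)\tag{2}$$
has degree at most $D$ and order at most $D-1$, since the terms of degree $D$ in $\rho$ cancel. Its offset is $\psi_D(-\rho)$, summed over the samples for a sum gate. The only keys it uses are the masks of its inputs. For $D=2$ we call it a *product gate*.

2) **Expansion.** Multiply out each monomial of $\psi(\tilde s-\rho)$, and treat each product of masks as a single key. This gate has degree at most $D$ and order at most $1$. Its operation count and number of keys are proportional to the total number of monomials in $\psi$.

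## IV. LiftPrivate Protocol

Suppose that all gates have order at most $c$ and degree at most $e$, where $c\ge1$ and $e\le 9$. The protocol needs $N\ge K+cT$ and uses
$$k=\lceil K/e\rceil,\qquad \Delta=K+cT-1 .$$

### A. Opening

Suppose each worker $j$ holds $q(\alpha_j)$ for a polynomial $q$ of degree at most $\Delta$. The TI has chosen a fresh uniform polynomial $\pi$ of degree at most $\Delta$, the *pad*, and given $\pi(\alpha_j)$ to worker $j$. The workers send $q(\alpha_j)+\pi(\alpha_j)$ to one worker, the *relay*. It interpolates $\bar q=q+\pi$ from any $K+cT$ of these messages. The workers act as relay in turn.

### B. Loading the Dataset

The workers open each of the $b(d+\ell)$ input polynomials. The relay obtains $K$ masked values $\bar q(\beta_t)$, with masks $\pi(\beta_t)$. It splits them into $\lceil K/k\rceil\le e$ groups of $k$, fills the last group with zeros, and distributes the plain encodings. The fillers are zero samples with zero masks. The dataset is now stored in at most $eb$ batches.

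### C. Local Computation and Decoding

Each worker evaluates the gate $F$ on its shares and on the global masked values. It does so once for a global gate and once per batch otherwise. For a sum gate it adds its results over the batches. Each resulting field element is opened, and the relay returns

- the value $\bar q(\beta_1)$, for a global gate;
- shares of the plain encoding of $\bar q(\beta_1),\dots,\bar q(\beta_k)$, for a sample gate;
- the value $\sum_{t\le k}\bar q(\beta_t)$, for a sum gate.

### D. Gradient Programs

Let $x_i$ be the columns of $X$ and $w_a$ the rows of $W$. Let $\Phi$ have columns $x_i\otimes x_i$, and let $\Omega\in\mathbb F^{h\times d^2}$ have rows $w_a\otimes w_a$. Define
$$M=\Phi\Phi^\top,\qquad H=Y\Phi^\top,\qquad Q=V\Omega,\qquad S=E\Phi^\top .$$
We read a row of length $d^2$ as a $d\times d$ matrix. For each label $u$, let $V_u,Q_u,S_u$ be the corresponding rows, and put
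$$W^{(u)}=\operatorname{diag}(V_u)W,\qquad J_u=WS_u .$$
Lemma 7 proves the identities
$$Q_u=(W^{(u)})^\top W,\qquad E=Q\Phi-Y,\qquad S=QM-H,\tag{3}$$
$$(G_V)_{ua}=\langle (J_u)_a,w_a\rangle,\qquad (G_W)_a=2\sum_u V_{ua}(J_u)_a,\tag{4}$$
$$G_V=S\Omega^\top,\qquad (G_W)_a=2\,w_a\,(V^\top S)_a .\tag{5}$$

The following programs use product gates only, so they have $c=1$ and $e=2$.

1) **Direct program.** In each iteration compute $Z$, $A$, $E$, $V^\top E$, $(V^\top E)\circ Z$, and then (1). If $h<\min\{\ell,b\}$, skip $E$ and use
$$V^\top E=(V^\top V)A-V^\top Y,\qquad G_V=V(AA^\top)-YA^\top .$$

2) **Moment program.** Compute $\Phi$, $M$ and $H$ once. In each iteration compute $\Omega$, $\Omega M$, $S=V(\Omega M)-H$, $V^\top S$, and then (5).

3) **Lifted programs**, for wide layers. Compute $\Phi$ once. In each iteration compute the $W^{(u)}$, $Q$, $S$, the $J_u$, and then (4). Version I obtains $S$ from $E=Q\Phi-Y$ and $S=E\Phi^\top$. Version II computes $M$ and $H$ once and uses $S=QM-H$.

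Appendix C selects a program from the public parameters. It also gives the variants used for Theorems 1(c) and 2.

### E. Model Update

Each gradient entry is scaled and rounded without bias, using $O(\log p)$ product gates (Lemma 8). The result is subtracted from the stored weight.

### F. Sending Results to the Learner

The outputs are the final $W$ of each layer and the final $V$ of the last layer. For each output entry $w$, the TI supplies a fresh private encoding of $\rho_w$ that is used nowhere else. Each worker subtracts its share from $\tilde w$ and sends the result to the Learner, who interpolates and evaluates at $\beta_1$.

### G. Moving to the Next Layer

Two product gates compute $Z$ and $A$ from the trained $W$. This stores the input of the next layer and replaces its loading step. It takes $O(bP)$ operations and $O(bh)$ openings, and the latter is within the loading cost of the next layer. All layers use a common $k$.

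## V. Correctness and Privacy Guarantees

All costs are per worker and per layer. *Work* counts the field operations of local computation. *Online traffic* counts the field elements exchanged with other workers and the Learner, and *offline traffic* counts those received from the TI.

Three terms are left out of the bounds below. Rounding adds $O(RP\log p)$ to each cost. Relaying adds $O(N)$ to the total online traffic. Encoding and decoding take $\operatorname{polylog}N$ operations per element of online traffic.

**Theorem 1.** *Assume that no overflow occurs. For every $N\ge K+T$ and all $m,d,h,\ell,R$, LiftPrivate performs gradient descent on the quantized data:*
$$V_{r+1}=V_r-\eta\frac{\partial C}{\partial V_r}+n_r^V,\qquad W_{r+1}=W_r-\eta\frac{\partial C}{\partial W_r}+n_r^W .\tag{6}$$
*Conditioned on the iterates up to step $r$, the noises have mean zero and $\mathbb E\big[\|n_r^V\|^2+\|n_r^W\|^2\big]\le P\,4^{-f_w-1}$. The following costs are achievable.*

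*(a) For every layer, the work is*
$$O\big(P\min\{Rb,\ d^3(b+R)\}\big),$$
*and the online and offline traffic are $O(d^2\Lambda)$.*

*(b) For a wide layer, the work is as in (a), and the online and offline traffic are $O(bd^2+RP)$.*

*(c) Suppose that the layer is wide and $R\ge d^2$, or that $R\ge d^3$ and $b\ge \ell hd^3$. Then the online traffic is $O(\Lambda)$, and the work and offline traffic are $O(RbP)$.*

With more workers, online traffic $O(\Lambda)$ is possible for all $b$ and $R$.

**Theorem 2.** *Assume that no overflow occurs, and let $N\ge K+cT$ with $c$ as in the table. For all $m$ and $R$, the guarantee (6) is achievable with work $O(RbP)$ and online traffic $O(\Lambda)$.*

| Layer | Offline traffic $O(\Lambda)$ | Offline traffic $O(RbP)$ |
|---|---|---|
| arbitrary | $c=8$ | $c=6$ |
| $\ell=O(1)$ | $c=6$ | $c=4$ |
| wide | $c=4$ | $c=2$ |

Overflow matters only for rounding: the programs compute (1) exactly for every dataset over $\mathbb F$. For that task the threshold of Theorem 1 is optimal, however much computation and communication are allowed.

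**Theorem 3.** *Let $m=Kb$. Suppose that the input of each worker is a fixed linear combination, with coefficients in $\mathbb F$, of the $K$ data blocks and of independent uniform blocks. Suppose that the joint distribution of any $T$ or fewer inputs does not depend on the data. Fix $V$ and $W\ne0$. If the $N$ inputs, together with independent randomness, determine $G_V$ for every dataset over $\mathbb F$, then $N\ge K+T$.*

Appendix A proves (6) and Theorem 3. Appendix C proves the cost bounds. The privacy theorems below hold for all our programs, and for all layers jointly.

### A. Learner Side Privacy

**Theorem 4.** *Given the output weights, the Learner's view is independent of $(X,Y)$.*

*Proof.* Fix the data and all randomness except the fresh encodings of Section IV-F. For an output entry $w$, the Learner receives the shares of $\tilde w-q$, where $q$ is a private encoding of $(\rho_w,\dots,\rho_w)$. This is a private encoding of $(w,\dots,w)$, and these encodings are independent across entries. Their distribution depends only on the output weights. □

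### B. Worker Side Privacy

**Theorem 5.** *The joint view of any $T$ or fewer workers is independent of $(X,Y,\xi)$. Hence, if no overflow occurs, it is independent of the data and the entire sequence of weights taken together.*

The proof is in Appendix B. It allows the coalition to see every opened polynomial, so the choice of relay does not affect privacy.

## VI. Complexity Analysis

Table I compares the protocols. The DeepPrivate row is taken from [1, Table I], with the labels counted as part of the data. The direct program represents gate-by-gate packed MPC. All bounds use schoolbook matrix multiplication.

**TABLE I.** Costs per worker for one layer, up to constant factors and the terms listed in Section V. Here $b=\lceil m/K\rceil$, $P=h(d+\ell)$ and $\Lambda=b(d+\ell)+RP$.

| Protocol | Workers | Work | Online traffic |
|---|---|---|---|
| DeepPrivate [1] | $9(K+T-1)+1$ | $RbP$ | $N\Lambda$ |
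| Direct program (cf. [10]–[12]) | $K+T$ | $RbP$ | $\Lambda+Rbh$ |
| Theorem 1(a) | $K+T$ | $P\min\{Rb,d^3(b+R)\}$ | $d^2\Lambda$ |
| Theorem 1(b), wide | $K+T$ | $P\min\{Rb,d^3(b+R)\}$ | $bd^2+RP$ |
| Theorem 1(c), wide, $R\ge d^2$ | $K+T$ | $RbP$ | $\Lambda$ |
| Theorem 2, arbitrary | $K+6T$ | $RbP$ | $\Lambda$ |
| Theorem 2, wide | $K+2T$ | $RbP$ | $\Lambda$ |

At the optimal threshold, LiftPrivate meets the work and online traffic bounds of DeepPrivate whenever $N\ge d^2$, for wide layers whenever $N\ge d$, and for every $N$ under the conditions of Theorem 1(c). In the remaining cases its traffic may be larger. Theorem 2 then still lowers the coefficient of $T$ without any such loss. For a fixed architecture, Theorem 1 improves the work and traffic of the direct program by a factor of order $\min\{R,b\}$.

The last three rows use more offline than online traffic. Working memory can also exceed the size of the input share, because lifted samples, moments and keys must be kept. The TI evaluates polynomials on the masks of all samples, so its computation can be comparable to training in the clear.

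If $N\ge K+2T$, most of the TI's extra task can be dropped in Theorem 1(a) and (b). Omit the subtraction in (2), so that product gates have order two and offset zero. Apart from initialization and rounding, the TI then only samples pads and encodes linear functions of them, as in [1].

## VII. Conclusion and Future Research

For layer-by-layer training with square activations and a trusted initializer, the $K+T$ workers needed to store Lagrange-coded data privately also suffice to train on it. They can do so with an order-$K$ saving in work and with per-iteration communication independent of the dataset size. We have not shown that online traffic $O(\Lambda)$ and work $O(RbP)$ are possible together at this threshold for all parameters, and we do not claim that the coefficients in Theorem 2 are optimal. These questions remain open. Our results are asymptotic, and we report no implementation.

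## Appendix A: Correctness Proof

**Lemma 6.** *Let $N\ge K+cT$. If a gate of degree at most $e$ and order at most $c$ computes $s$, then the procedure of Section IV-C stores $s$.*

*Proof.* Fix a batch and an output coordinate. Substitute into $F$ the encoding polynomials of its inputs, treating global masked values as constants, and call the result $q$. Worker $j$ computes $q(\alpha_j)$, and $q(\beta_t)$ is the output of $F$ on the $t$-th sample of the batch. For a global gate, $q(\beta_1)$ is the output.

A masked value contributes degree at most $k-1$, and a key at most $k-1+T$. Hence
$$\deg q\le e(k-1)+cT\le K-1+cT=\Delta .$$
Adding over batches preserves this bound, so the relay recovers $q+\pi$.

Each value that the relay returns or encodes is therefore $s-\kappa_0+\lambda(\pi)$, where $\lambda(\pi)$ is $\pi(\beta_t)$ or $\sum_{t\le k}\pi(\beta_t)$. The new mask $\lambda(\pi)-\kappa_0$ is a key for all later steps. □

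**Lemma 7.** *Identities (3)–(5) hold.*

*Proof.* Since $(w_ax_i)^2=\langle w_a\otimes w_a,x_i\otimes x_i\rangle$, we have $A=\Omega\Phi$. This gives $E=Q\Phi-Y$, $S=QM-H$ and $G_V=E\Phi^\top\Omega^\top=S\Omega^\top$. Also $Q_u=\sum_aV_{ua}w_a^\top w_a=(W^{(u)})^\top W$.

Next, $S_u=\sum_iE_{ui}x_ix_i^\top$, so
$$(J_u)_a=w_aS_u=\sum_iE_{ui}Z_{ai}x_i^\top .\tag{7}$$
The inner product of (7) with $w_a$ is $\sum_iE_{ui}Z_{ai}^2=(G_V)_{ua}$. Multiplying (7) by $2V_{ua}$ and summing over $u$ gives $(G_W)_a$, in the forms stated in (4) and (5). □

*Proof of (6) in Theorems 1 and 2.* The data and the initial weights are stored after loading. Suppose that $V_r$ and $W_r$ are stored. By Lemmas 6 and 7, each program of Section IV-D stores $G_V$ and $G_W$. The same holds for the variants in Appendix C, whose orders are verified there. The identities are polynomial identities over the integers, so the stored values are the integer gradients modulo $p$, even if intermediate values wrap around. Lemma 8 then stores the next weights and gives (6) with the stated noise. Induction on $r$ completes the proof. □

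*Proof of Theorem 3.* Let $\mathsf A\in\mathbb F^{N\times K}$ and $\mathsf B$ be the coefficient matrices of the data blocks and of the uniform blocks.

Suppose that $\mathsf A\lambda$ lies in the column space of $\mathsf B$ for some $\lambda\ne0$. Choose $t$ with $\lambda_t\neq0$ and $x$ with $Wx\ne0$. Take a dataset whose only nonzero feature vector is $x$, placed first in block $t$. For every $t'$, add $\lambda_{t'}$ to the first label of the first sample in block $t'$. A translation of the uniform blocks absorbs this change, so the joint distribution of all $N$ inputs is unchanged. But the first row of $G_V$ changes by $-\lambda_t(Wx\circ Wx)^\top\ne0$. This contradicts the hypothesis. Therefore
$$N\ge\operatorname{rank}[\mathsf A\ \mathsf B]=K+\operatorname{rank}\mathsf B .\tag{8}$$

Now suppose that $\operatorname{rank}\mathsf B<T$, and let $I$ index a row basis of $\mathsf B$. For $j\notin I$, express row $j$ of $\mathsf B$ through the rows in $I$. The same relation must hold in $\mathsf A$. Otherwise the workers in $I\cup\{j\}$, who number at most $T$, could compute a nonzero combination of the data blocks. Thus $\operatorname{rank}[\mathsf A\ \mathsf B]=\operatorname{rank}\mathsf B$, contrary to (8). Hence $\operatorname{rank}\mathsf B\ge T$ and $N\ge K+T$. □

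## Appendix B: Worker-Side Privacy Proof

*Proof of Theorem 5.* Enlarge the coalition to exactly $T$ workers. Let $\mathcal U$ consist of its shares of the owners' encodings and of all key encodings. Number the openings of the whole protocol $1,\dots,n$, and write $\bar q_\nu=q_\nu+\pi_\nu$ for opening $\nu$.

For every value of $(X,Y,\xi,\pi_1,\dots,\pi_n)$, the list $\mathcal U$ is uniform by Section III-A. Hence $\mathcal U$ is independent of these variables. In particular, conditioned on $(X,Y,\xi,\mathcal U)$, the pads are still independent and uniform.

Fix $(X,Y,\xi,\mathcal U)$. A private encoding is determined by its values and the coalition's $T$ shares. The input polynomials are therefore fixed, and each key encoding used in $q_\nu$ is a function of $\pi_1,\dots,\pi_{\nu-1}$. By induction, so are the masked values used in $q_\nu$, and so is $q_\nu$ itself. The map
$$(\pi_1,\dots,\pi_n)\longmapsto(\bar q_1,\dots,\bar q_n)$$
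is thus triangular, and is a bijection on $n$-tuples of polynomials of degree at most $\Delta$. It follows that $(\mathcal U,\bar q_1,\dots,\bar q_n)$ is uniform and independent of $(X,Y,\xi)$.

This tuple determines the coalition's view. Every message to or from a relay is a function of some $\bar q_\nu$. The only remaining items are the pad shares of members $j$ of the coalition. They equal $\bar q_\nu(\alpha_j)-q_\nu(\alpha_j)$, and the local result $q_\nu(\alpha_j)$ is computed from $\mathcal U$ and the earlier opened polynomials.

Finally, in the absence of overflow, the weights follow the recursion (9) below. They are therefore functions of $(X,Y,\xi)$. □

## Appendix C: Complexity Analysis

**Accounting.** A global gate costs a worker one evaluation of $F$. A sample or sum gate costs $O(b)$ evaluations. Each output coordinate needs $O(b)$ openings for a sample gate and one opening otherwise. In every use of top removal below, $\psi_D$ is obtained from $\psi$ by deleting its affine terms or its terms in $Y$, so the operation count grows by a constant factor only.

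An opening costs the relay $O(N)$ traffic and every other worker $O(1)$. With $n$ openings, each worker is the relay at most $\lceil n/N\rceil$ times, so its online traffic is $O(n+N)$. A relay performs one interpolation and $O(1)$ further encodings and multipoint evaluations, in $N\operatorname{polylog}N$ operations.

If only top removal is used, each opening needs one pad share and $O(1)$ mask shares, and the masks of the weights add $O(P)$ per iteration. The offline traffic then obeys the same bound as the number of openings. In all programs it is at most a constant times the work, since every key share and pad share is used in a local operation.

Loading and output need $O(\Lambda)$ traffic. It remains to count the work and the openings of the gradient programs. Put
$$\mu=d^2(d^2+\ell)\le d^3(d+\ell),$$
the number of entries of $M$ and $H$.

**Direct program.** If $\ell\le h$ or $b\le h$, an iteration takes $O(bP)$ work and $O(b(h+\ell)+P)$ openings, and $b\ell\le bh+P$. Otherwise the modified formulas apply. Their global products take $O(h^2\ell)\le O(bP)$ work, their other products take $O(b(h^2+h\ell+hd))=O(bP)$ work, and only $O(h)$ values per sample are opened. In both cases an iteration takes $O(bP)$ work and $O(bh+P)$ openings.

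**Moment program.** The setup takes $O(b\mu)$ work and $O(bd^2+\mu)$ openings. An iteration takes $O(hd^4+\ell hd^2)=O(h\mu)$ work and $O((h+\ell)d^2+P)=O(d^2P)$ openings.

**Lifted programs.** For a wide layer, $d^2=O(P)$ and $\ell hd=O(P)$. The steps that compute $W^{(u)}$, $Q$, $J_u$ and (4) take $O(hd^2)$ work and $O(P)$ openings per iteration. The totals over the setup and all iterations are:

| | Work | Openings |
|---|---|---|
| Version I | $O(Rbd^2+Rhd^2)$ | $O(bd^2+Rb+RP)$ |
| Version II | $O((b+R)d^4+Rhd^2)$ | $O(bd^2+d^4+RP)$ |

*Proof of Theorem 1(a).* If $b\le d^3$ or $Rh\le d^3$, use the direct program. Then $\min\{R,b\}\le d^3$, so $Rb\le d^3(b+R)$ and the work bound holds. Moreover $Rbh$ is at most $Rhd^3$ or at most $bd^3$. Both are at most $d^2\Lambda$.

If $b>d^3$ and $Rh>d^3$, use the moment program. Its work is $O\big((b+Rh)d^3(d+\ell)\big)$. This is $O(Pd^3(b+R))$. It is also $O(RbP)$, because $bd^3\le bRh$ and $Rhd^3\le Rhb$. Since $\mu\le b(d+\ell)$, there are $O(d^2\Lambda)$ openings. □

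*Proof of Theorem 1(b).* There are three cases.

1) If $b\le d$, use the direct program. Then $bh\le P$ and $Rb\le dR$, which give both bounds.

2) If $b>d$ and $\min\{b,R\}\le d^2$, use Version I. Since $hd^2\le bP$, the work is $O(RbP)$. The inequality $Rb\le d^2(b+R)$ gives the other work bound, and shows that the term $Rb$ in the openings is $O(bd^2+RP)$.

3) If $b>d^2$ and $R>d^2$, use Version II. The work is $O(Pd^2(b+R))$, and $d^2(b+R)\le2Rb$. The term $d^4$ in the openings is at most $bd^2$. □

*Proof of Theorem 1(c).* For each sample, the entries of $M$ and $H$ receive $\mu$ monomials of degree at most four in $(X,Y)$. One sum gate obtained by expansion therefore computes $M$ and $H$ with order one, $O(b\mu)$ work and $\mu$ openings. It does not store $\Phi$. Call this the *expanded setup*.

Let the layer be wide and $R\ge d^2$. If $b\le d^2$, then $bd^2\le Rd^2=O(RP)$ and part (b) suffices. Otherwise use Version II with the expanded setup. The work is $O(RbP)$ as in case 3 above, and $\mu=O(d^4)=O(RP)$.

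Now let $R\ge d^3$ and $b\ge\ell hd^3$. The expanded setup has $b\mu\le RbP$ and $\mu\le b(d+\ell)$. Substituting $S=V\Omega M-H$ into (5) writes $(G_V,G_W)$ as a polynomial map of degree six in $(V,W,M,H)$ with $O(\ell h^2d^4)$ monomials. Compute it with one global gate obtained by expansion. This gate has order one and needs $P$ openings. Its work is $O(\ell h^2d^4)=O(bP)$. □

*Proof of Theorem 2.* In each iteration the samples pass through a single sum gate. We specify the function it computes in the three cases.

1) *Arbitrary layer.* The function is (1), of degree nine.

2) *Bounded $\ell$.* First store the $W^{(u)}$ by product gates. By (7),
$$J_u=\sum_i\big(\langle W^{(u)}x_i,Wx_i\rangle-Y_{ui}\big)\,(Wx_i)\,x_i^\top ,$$
which has degree seven in the stored values. Compute the $J_u$ by the sum gate, and then (4) by product gates.

3) *Wide layer.* If $b\le d$, the direct program already has online and offline traffic $O(\Lambda)$. Otherwise store the $W^{(u)}$ and $Q$ by product gates, and let the sum gate compute
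$$S_u=\sum_i\big(x_i^\top Q_ux_i-Y_{ui}\big)\,x_ix_i^\top ,$$
which has degree five. Then compute the $J_u$ and (4). The global steps take $O(hd^2)=O(bP)$ work.

In each case the function takes $O(P)$ operations per sample, and an iteration needs $O(P)$ openings. Top removal gives orders $8$, $6$ and $4$, and uses no keys other than masks. This proves the first column.

For the second column, fix a sample $x=\tilde x-\rho$. Square brackets mark products that the TI supplies as keys. We have
$$Wx=\tilde W\tilde x-\tilde W\rho-\rho_W\tilde x+[\rho_W\rho],$$
and likewise for $W^{(u)}x$. This expression has order one and degree two, and takes $O(hd)$ operations. Substitute it for every occurrence of these products, and write each remaining stored value as its masked value minus its mask.

In case 1, the terms without $Y$ are products of entries of the form $V\cdot(Wx)^4$ in $G_V$, and $V\cdot V\cdot(Wx)^3\cdot x$ in $G_W$. The order is therefore at most six. In case 2 they have the form $(W^{(u)}x)\cdot(Wx)^2\cdot x$, and the order is at most four. In both cases the terms with $Y$ have fewer factors.

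In case 3, write $Q_u=\tilde Q_u-\rho_u$ and use
$$xx^\top=\tilde x\tilde x^\top-\tilde x\rho^\top-\rho\tilde x^\top+[\rho\rho^\top],$$
$$x^\top Q_ux=\langle\tilde Q_u,xx^\top\rangle-\tilde x^\top\rho_u\tilde x+\tilde x^\top[(\rho_u+\rho_u^\top)\rho]-[\rho^\top\rho_u\rho],$$
with the first formula substituted into the second. Both have order one and take $O(d^2)$ operations. Their degrees are two and three. The gate for $S_u$ thus has order two and degree five.

The three gates have degrees at most nine and still take $O(P)$ operations per sample. The number of openings is unchanged. This proves the second column. □

## Appendix D: Quantization

Weights are represented by integers at scale $2^{f_w}$, features at scale $2^{f_x}$, and labels at scale $2^{3f_w+2f_x}$. These integers are reduced modulo $p$. The next layer has feature scale $2^{2f_w+2f_x}$, and its labels are rescaled by a public power of two.

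Evaluated on the integers, (1) gives $2^{5f_w+4f_x}m$ times the real gradient. Write
$$\frac{\eta}{2^{4f_w+4f_x}m}=\frac{\gamma}{\Gamma}$$
with positive integers $\gamma$ and $\Gamma$. An integer weight $\theta$ with integer gradient entry $g$ is updated by
$$\theta\leftarrow\theta-\Big\lfloor\frac{\gamma g+\delta}{\Gamma}\Big\rfloor,\tag{9}$$
where $\delta$ is a fresh uniform element of $\{0,\dots,\Gamma-1\}$ and is part of $\xi$.

*No overflow* means that there is a public integer $B$ with $(2B+1)\Gamma\le p$ such that $|\gamma g|\le\Gamma B$ and $|\theta|<p/2$ throughout every run of (9).

DeepPrivate uses the statistically private truncation of [19]. We instead evaluate (9) exactly, using standard bitwise comparisons. The rounding outcome then depends on $\delta$ and not on the pads.

**Lemma 8.** *If no overflow occurs, then (9) can be computed on stored values with $O(\log p)$ scalar product gates. The resulting update satisfies (6) with the noise bound of Theorem 1.*

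*Proof.* The integer $s=\gamma g+\delta+\Gamma B$ lies in $[0,p)$. It is stored with masked value $\tilde s=\gamma\tilde g+\Gamma B$ and mask $\rho=\gamma\rho_g-\delta$. Identify both with their representatives in $[0,p)$. Put $\varepsilon=\mathbf 1\{\tilde s<\rho\}$, $\rho^{(0)}=\rho$ and $\rho^{(1)}=\rho-p$. Then $s=\tilde s-\rho^{(\varepsilon)}$ over the integers, so
$$\Big\lfloor\frac s\Gamma\Big\rfloor=\Big\lfloor\frac{\tilde s}\Gamma\Big\rfloor-\Big\lfloor\frac{\rho^{(\varepsilon)}}\Gamma\Big\rfloor-\mathbf 1\big\{\tilde s\bmod\Gamma<\rho^{(\varepsilon)}\bmod\Gamma\big\}.$$

Evaluating the right side for both values of $\varepsilon$, and finding $\varepsilon$, takes three comparisons. Each compares a number known to all workers with a number known to the TI. By Section III-B, their bits and the quotients by $\Gamma$ are stored without interaction.

To compare two numbers, start with $\tau=0$ and process their bits $x,y$ from the least significant upward, setting
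$$\tau\leftarrow(1-x)y+(1-x-y+2xy)\tau .$$
This uses two product gates per bit and ends with $\tau=1$ exactly when the first number is smaller. One more product gate selects the candidate indicated by $\varepsilon$. Subtracting $B$ gives the rounded term in (9).

That term equals $\lfloor\gamma g/\Gamma\rfloor$ plus a Bernoulli variable of mean $(\gamma g\bmod\Gamma)/\Gamma$. Its mean is $\gamma g/\Gamma$ and its variance is at most $1/4$. After division by $2^{f_w}$, the mean is $\eta$ times the real gradient entry and the variance is at most $4^{-f_w-1}$. Summing over the $P$ weights gives the bound. □
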